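\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ds}{d_{\rm safe}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}

\title{Collision Avoidance among Many Moving and Deforming Obstacles Using Only the Distance to the Nearest One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential drive robot has to reach a target among at most $N$ planar obstacles of bounded diameter. They move, deform, and overlap arbitrarily, at speeds up to $w$ times that of the robot. The robot knows these bounds and the target, uses a sampled-data controller with memory, and measures only the distance to the nearest obstacle. The obstacles start at least $R$ away from the robot and stay at least $R$ away from the target. We study how large $R$ must be. For fixed $0<w<\sqrt3/2$, the least $R$ for which a deterministic controller guarantees safe arrival is $\exp\Theta(N)$. A speed advantage alone is not enough: if $w<1$ is close to $1$, a fixed number of point obstacles can defeat any deterministic controller, whatever $R$ is. Given enough room, a randomized controller succeeds with high probability for every $w<1$, even if the obstacles watch the robot. For fixed $0<w\le0.3$, the least $R$ for randomized controllers is $\exp\Theta(\ln^2N/\ln\ln N)$.
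\end{abstract}

\section{Introduction}
Safe operation of a mobile robot depends on keeping away from obstacles whose motion is not known beforehand. Global planners approach this task through a model of the whole scene, whereas local planners and reactive laws use what is sensed nearby. One of the poorest useful sensors returns a single number, the distance to the nearest obstacle.

Wang, Matveev, and Savkin \cite{WMS}, building on \cite{MWS}, showed that this reading and its rate enable a differential drive robot to follow an equidistant curve of a moving and deforming body. Their algorithm is meant for scenes where individual obstacles are not recognized. Their theorem, however, concerns one avoidance maneuver with a unique nearest point, and does not cover arrival at the target. Progress among many deforming obstacles was proved in \cite{MHS} for a robot with a panoramic view and for convex obstacles that keep a prescribed spacing. When the obstacles are not spaced, the nearest one masks the others, and two successive readings need not come from the same body.

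Pursuit-evasion theory needs no spacing. Chernous'ko \cite{Ch} proved that a faster evader escapes any finite number of pursuers; see \cite{AHRW,IT} for later developments. In these works the evader knows the position of every pursuer.

In this paper, we ask what remains of that guarantee when only the nearest distance is known. Let $N$ bound the number of obstacles and $w$ the ratio of their speed to that of the robot. Let $R$ be the radius of the free zones around the start (initially) and the target (always). For fixed $w$, obstacle size, axle length, and safety margin, we obtain the following values of the least sufficient $R$.
\begin{center}
\begin{tabular}{lll}
\hline
Controllers & Speed ratio & Least sufficient $R$\\
\hline
deterministic & $0<w<\sqrt3/2$ & $\exp\Theta(N)$\\
deterministic & $w_0\le w<1$ & infinite for $N\ge N_0$\\
randomized & $0<w\le0.3$ & $\exp\Theta(\ln^2N/\ln\ln N)$\\
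randomized & $0<w<1$ & at most $\exp O(N)$\\
\hline
\end{tabular}
\end{center}
Here $w_0<1$ and $N_0$ are absolute constants. The lower bounds apply to all sampled-data controllers, with any memory and any sampling rate. They use point obstacles, which are allowed to coincide.

Several ingredients are borrowed. Making each detour so small that it does not spoil the earlier ones is the method of \cite{Ch,AHRW}. Simulating the robot in a large scene and deleting the obstacles it did not notice is a device of online navigation theory \cite{PY,BC}. Random choices were used to solve steady mazes in \cite{MHS11}. The estimate \eqref{square} is a standard square function bound.

\section{System Model and Problem Statement}
We use the vehicle of \cite{WMS}, with time scaled so that its maximal speed is $1$:
\begin{equation}\label{model}
\dot r=v(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |v|+L|u|\le1,\qquad r(0)=r_0.
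\end{equation}
Here $2L>0$ is the length of the axle. The robot can drive backwards and turn on the spot. At full effort, the time it spends on a path is the length plus $L$ times the total rotation.

The plane contains at most $N$ obstacles, which are nonempty compact sets $D_i(t)$. The \emph{reading} is
\[
d(t)=\operatorname{dist}\Big(r(t),\bigcup\nolimits_iD_i(t)\Big).
\]
The robot knows the position of a steady target $T$ relative to its initial pose. It \emph{succeeds} if $r(t_f)=T$ for some $t_f$ and $d(t)\ge\ds$ on $[0,t_f]$, where $\ds>0$ is given.

A \emph{deterministic controller} acts at decision times $0=t_0<t_1<\dots$. At $t_k$, it uses the whole record of $d$ on $[0,t_k]$ to choose $t_{k+1}$ and the controls on $[t_k,t_{k+1})$. The gaps $t_{k+1}-t_k$ are bounded below by a positive constant, which may depend on the controller. A \emph{randomized controller} also uses a random seed.

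\section{Autonomous Navigation Algorithms}
We present three controllers. Each begins by turning towards the target and always moves at full effort. Their parameters are specified in Section~\ref{sec.res}.

\paragraph{Controller S.}
The robot alternates between cruising and \emph{encounters}, using thresholds $h_1>h_2>\dots>h_{n+1}$. While cruising, it samples $d$ each time it has covered a length $\mu$. After $k-1$ encounters, the $k$th begins at the first sample with $d\le h_k$. Should encounter $n+1$ be triggered, the robot halts.

An encounter is a \emph{shuttle} along the current line of motion. It consists of runs $j=1,2,\dots$, the first in the current direction. If $d_j$ is the reading at the start of run $j$, the run has at most $M$ steps of length
\[
\lambda_j=\frac{d_j}{j\Delta M}.
\]
If a step lowers the reading by more than $(j-1)\Delta\lambda_j$, the robot reverses and starts run $j+1$. If all $M$ steps pass without this, the shuttle ends. Put $\alpha_k=0$ if the last run has the direction of the first, and $\alpha_k=\pi$ otherwise.

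Let $\tau$ be the total length covered in cruising, and $\tau_k$ its value at encounter $k$. After $k$ encounters, the direction of cruising is
\begin{equation}\label{head}
\vartheta_k(\tau)=\vartheta_0+\sum_{l=1}^k\alpha_l\,g\Big(\frac{\tau-\tau_l}{h_l}\Big),\qquad
g(z)=\begin{cases}1,&z\le a,\\ 1-\varepsilon\ln(z/a),&a\le z\le b,\\ 0,&z\ge b,\end{cases}
\end{equation}
where $\vartheta_0$ is the direction of $T-r_0$ and $b=ae^{1/\varepsilon}$. So the robot leaves in the direction of its last run and undoes any reversal along a logarithmic spiral. Reversals are made by changing the sign of $v$. When $\tau=|T-r_0|$, the robot turns to the target and drives straight to it.

\paragraph{Controller C.}
This is Controller S with every shuttle replaced by the toss of a fair coin, which selects $\alpha_k\in\{0,\pi\}$.

\paragraph{Controller Z.}
Let $\xi$ be the abscissa along the axis from $r_0$ to $T$, and call the multiples of $\delta_*$ \emph{grid points}. There are \emph{levels} $k=1,\dots,n+1$, with lengths $\delta_k$ and $H_k=4^m\delta_k$. For every grid point $\xi$, level $k$, and \emph{rank} $j=1,\dots,m$, the interval $[\xi,\xi+2^j\delta_k)$ is declared a \emph{leg} with probability
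\[
\frac{\delta_*}{j\,2^j\delta_k}
\]
and is given a fair random sign. All these choices are independent. Among the legs of level $k$ that contain $\xi$, the one that ends last is \emph{in force}; ties go to the earlier start. Let $s_k(\xi)$ be its sign, or $0$ if there is no such leg.

At each grid point the robot reads $d$ and finds the largest $k$ with $d\le H_k$. It proceeds to the next grid abscissa along a segment of slope $s_k(\xi)$, or of slope $0$ if $d>H_1$. On reaching the abscissa of $T$, it drives straight to $T$.

\section{Main assumptions}
\begin{assumption}\label{a1}
There are known $w\in(0,1)$ and $\rho\ge0$ such that
\[
|p-q|\le w|t-t'|+\rho\qquad\text{for all } i,\ t,\ t',\ p\in D_i(t),\ q\in D_i(t').
\]
\end{assumption}
This holds for any bodies of diameter at most $\rho$ whose points have speeds at most $w$. No smoothness, convexity, or bound on acceleration is required, and the obstacles may overlap.

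\begin{assumption}\label{a2}
We have $d(0)\ge R$, and $\operatorname{dist}(T,D_i(t))\ge R$ for all $i$ and $t$.
\end{assumption}
Some condition of this kind is unavoidable, since the obstacles could otherwise enclose the robot or occupy the target. A scene satisfying both assumptions is called \emph{admissible}.

Against randomized controllers we allow \emph{reactive} scenes. In them, the sets $D_i(t)$ may depend on the path of the robot up to time $t$ and on random variables independent of its seed.

\section{Tuning controller parameters and the main results}\label{sec.res}
Put $\Lambda=\rho+L+\ds$. For Controller S, let $w<\sqrt3/2$. Pick $\nu\in(w,\sqrt3/2)$, then $\Delta\in(0,1-\nu]$ and an integer $M$ such that
\begin{equation}\label{tune}
(\nu+2\Delta)^2\le3(1-\nu^2),\qquad \Delta M\ge\max\{6,\ 2/(\nu-w)\}.
\end{equation}
Take $A\ge2$ from Lemma~\ref{l.shuttle} below, and let $n=N$. For Controller C with permitted failure probability $\beta\in(0,1)$, take $\nu\in(w,1)$, $A=2/\sqrt{1-\nu^2}$, and $n=\lceil3N+4\ln(1/\beta)\rceil$. In both cases,
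\begin{gather*}
\varepsilon=\frac{1-\nu}{4\pi},\qquad a=\frac{2(A+1)}{1-\nu},\qquad Q=32A(A+b),\\
\mu=\rho+\pi(n+2)L,\qquad h_k=Q^{\,n+2-k}(\mu+\ds)\quad(0\le k\le n+1).
\end{gather*}
For Controller Z, with the absolute constant $m_0$ of Lemma~\ref{l.legs}, put
\[
m=m_0+\lceil\ln N\rceil,\quad n=\Big\lceil\frac{65\ln(N/\beta)}{\ln m}\Big\rceil,\quad
\delta_*=100\Lambda,\quad \delta_k=(18N4^m)^{n+1-k}\delta_* .
\]

Below, $c$ and $C$ denote positive constants that depend at most on $w$. The target is \emph{far} if $|T-r_0|/R$ exceeds a sufficiently large such constant.

\begin{theorem}\label{t.det}
{\rm(a)} Let $w<\sqrt3/2$ and $R\ge C^N\Lambda$. Then Controller~S succeeds in every admissible scene, with $t_f\le|T-r_0|+C^N\Lambda$.

{\rm(b)} Let $w\in(0,1)$, $R<2^{\lfloor wN/7\rfloor}\ds$, and the target be far. Then every deterministic controller fails in some admissible scene of point obstacles.
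\end{theorem}

\begin{theorem}\label{t.no}
There are absolute constants $w_0<1$ and $N_0$ with the following property. Let $w\ge w_0$, $N\ge N_0$, $R>0$, and the target be far. Then for every deterministic controller, there is an admissible scene of point obstacles in which $d$ becomes zero before the target is reached.
\end{theorem}

\begin{theorem}\label{t.rand}
{\rm(a)} Let $w\in(0,1)$ and $R\ge C^{N+\ln(1/\beta)}\Lambda$. Then Controller~C succeeds with probability at least $1-\beta$ in every admissible reactive scene.

{\rm(b)} The same holds for Controller~Z if $w\le0.3$, $N\ge3$, and
\[
R\ge\Lambda\exp\Big(C\,\frac{\ln N\,\ln(N/\beta)}{\ln\ln N}\Big).
\]

{\rm(c)} Let $w\in(0,1)$, $N$ be large enough in terms of $w$, the target be far, and
\[
R<\ds\exp\Big(c\,\frac{\ln^2N}{\ln\ln N}\Big).
\]
Then in some admissible reactive scene of point obstacles, every randomized controller fails with probability at least $2/3$.
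\end{theorem}

Let $R_{\rm det}$ be the infimum of those $R$ for which, wherever the target is, some deterministic controller succeeds in all admissible scenes. Define $R_{\rm rand}$ likewise for randomized controllers, reactive scenes, and success probability at least $1/2$. The theorems give the following.

\begin{corollary}
Fix $w,\rho,L,\ds$ and let $N\to\infty$. Then $\ln R_{\rm det}=\Theta(N)$ if $0<w<\sqrt3/2$, and $\ln R_{\rm rand}=\Theta(\ln^2N/\ln\ln N)$ if $0<w\le0.3$. The critical ratio $w_*=\sup\{w:R_{\rm det}<\infty\text{ for all }N\}$ satisfies $\sqrt3/2\le w_*<1$.
\end{corollary}

\begin{remark}
We do not determine $w_*$, nor the order of $\ln R_{\rm rand}$ for $w>0.3$. The constants in the proofs are large, and our $w_0$ is extremely close to $1$. The theorems describe the limits of the sensor and are not offered as practical tuning rules.
\end{remark}

\section{Proofs of theoretical results}
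Auxiliary notation is local to each subsection.

\subsection{Controllers S and C}
The robot rotates by at most $\pi$ at the start, at the end, and for each term of \eqref{head}. So rotations take at most $\pi(n+2)L$ time in total. Let $p,q$ belong to the same obstacle at two moments between which the robot covers a length $s$. By Assumption~\ref{a1},
\begin{equation}\label{lip}
|p-q|\le ws+\mu .
\end{equation}
In particular, the reading changes by at most $2s+\mu$ between these moments.

\begin{lemma}\label{l.shuttle}
Let $w<\sqrt3/2$. There is $A\ge2$, depending only on $w,\nu,\Delta,M$, with the following property. Let a shuttle start with $h/2\le d_1\le h$, where $\mu\le h/A$. Then its length is at most $Ah$, and $d\ge h/A$ during it. If it ends at $y$ and its last run has the unit direction $e$, then at that moment some obstacle contains a point $p$ with
\begin{equation}\label{esc}
|y-p|\le Ah,\qquad |y+se-p|\ge\nu s+h/A\quad\forall s\ge0 .
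\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mu\le(\nu-w)\lambda_j/2$ in run $j$. Then the reading changes by at most $3\lambda_j$ during a step. So there is no reversal if $(j-1)\Delta\ge3$. At the start of each step, the reading is at least $d_j-(j-1)\Delta M\lambda_j=d_j/j$. Since $3\lambda_j\le d_j/(2j)$ by \eqref{tune}, throughout the run
\begin{equation}\label{range}
d_j/(2j)\le d\le 4d_j/\Delta .
\end{equation}
By induction, for $A$ large the supposition holds in every run, there are at most $\lceil3/\Delta\rceil+1$ runs, and all readings and step lengths lie between constant multiples of $h$. These constants do not depend on $A$. This proves the claims about the length and about $d$.

Let run $j$ start at $y_j$ in the direction $e_j$. Let $p_j=y_j+d_jm_j$ be a nearest obstacle point at that moment, so $|m_j|=1$. For $j\ge2$, put $\lambda=\lambda_{j-1}$. The preceding step began at $y_j+\lambda e_j$, with a reading greater than $d_j+(j-2)\Delta\lambda$. By \eqref{lip}, that reading is at most
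\[
|d_jm_j-\lambda e_j|+w\lambda+\mu\le d_j-\lambda\ip{m_j}{e_j}+\frac{\lambda^2}{2d_j}+w\lambda+\mu .
\]
Here $\lambda/(2d_j)\le1/(\Delta M)\le(\nu-w)/2$ by \eqref{range} and \eqref{tune}. Therefore $\ip{m_j}{e_j}\le\nu-(j-2)\Delta$. For $0<z\le j\Delta$, this gives $\ip{m_j}{e_j}\le\nu+2\Delta-z$, and so
\[
|e_j-zm_j|^2-\nu^2\ge3z^2-2(\nu+2\Delta)z+1-\nu^2\ge0 .
\]
The last inequality is the first condition in \eqref{tune}; this is where $\sqrt3/2$ arises. For $j=1$ we have $|e_1-zm_1|\ge1-\Delta\ge\nu$ directly. Putting $z=d_j/s$, we get
\[
|y_j+se_j-p_j|\ge\nu s\qquad\forall s\ge s_j:=M\lambda_j .
\]

Now let $j$ be the last run, so that $y=y_j+s_je$. Let $p$ be any point, at the end of this run, of the obstacle that contained $p_j$. Then $|p-p_j|\le ws_j+\mu$, and hence
\[
|y+se-p|\ge\nu(s+s_j)-ws_j-\mu\ge\nu s+(\nu-w)s_j/2 .
\]
Also $|y-p|\le d_j+2s_j+\mu$. So \eqref{esc} holds for $A$ large.
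\end{proof}

We say that encounter $k$ \emph{dismisses} an obstacle if, at its end, a point $p$ of that obstacle satisfies \eqref{esc} with $h=h_k$. Here $y$ and $e$ are the position and direction with which cruising resumes.

\begin{lemma}\label{l.dismiss}
An obstacle dismissed by encounter $k\le n$ stays farther than $Ah_{k+1}$ from the robot until the robot halts or begins its final approach to the target.
\end{lemma}

\begin{proof}
Let $\gamma(s)$, $s\ge0$, be the unit speed curve from $y$ with direction $\varphi(s)=\vartheta_k(\tau_k+s)$. We claim that
\begin{equation}\label{plan}
|\gamma(s)-p|\ge\nu s+h_k/(2A)\qquad\forall s\ge0 .
\end{equation}
The derivative of the $l$th term in \eqref{head} vanishes unless $bh_l\ge s$, and its modulus is at most $\pi\varepsilon/\max\{s,ah_l\}$.

For $s\le ah_k$ the $k$th term is constant, so $|\varphi'|\le2\pi\varepsilon/(aQh_k)\le1/(aQh_k)$. Hence $|\gamma(s)-y-se|\le ah_k/(2Q)\le h_k/(2A)$, and \eqref{plan} follows from \eqref{esc}.

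For any $s>0$, let $l\le k$ be the largest index with $bh_l\ge s$, if there is one. Its term contributes at most $\pi\varepsilon/s$ to $|\varphi'(s)|$. The terms with smaller indices together contribute at most $2\pi\varepsilon/(aQh_l)\le\pi\varepsilon/s$. Thus $|\varphi'(s)|\le2\pi\varepsilon/s$. Comparing $\gamma'(s')$ with $\gamma'(s)$ for $s'<s$, we obtain
\[
|\gamma(s)-y|\ge s-\int_0^s2\pi\varepsilon\ln\frac{s}{s'}\,ds'=\frac{1+\nu}2\,s .
\]
For $s\ge ah_k$, this yields $|\gamma(s)-p|\ge(1+\nu)s/2-Ah_k\ge\nu s+h_k$, which proves \eqref{plan}.

A later encounter $l$ inserts a path of length at most $Ah_l$ and alters the direction of cruising over a length at most $bh_l$. So when $\tau=\tau_k+s$, the robot is within $2(A+2b)h_{k+1}$ of $\gamma(s)$, and it has covered at most $s+2Ah_{k+1}$ since leaving $y$. By \eqref{lip} and \eqref{plan}, its distance to the obstacle is at least
\[
\frac{h_k}{2A}-4(A+b)h_{k+1}-\mu\ge\frac{h_k}{4A}>Ah_{k+1}.\qedhere
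\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{t.det}(a) and \ref{t.rand}(a)]
Let $R\ge h_0$, and note that $h_0\le C^n\Lambda$. The cruise that precedes encounter $k$ starts with a reading above $h_k$: it is at least $R-\mu$ for $k=1$, and inductively at least $h_{k-1}/A$ for $k>1$. The reading changes by at most $3\mu$ between samples. So it is at least $h_k/2$ during this cruise, and the encounter starts with a reading in $[h_k/2,h_k]$. For Controller S, Lemma~\ref{l.shuttle} applies. For both controllers, $d\ge h_{n+1}/2\ge\ds$ until the halt or the final approach.

By Lemma~\ref{l.dismiss} and the first inequality in \eqref{esc}, different encounters dismiss different obstacles. Once all obstacles are dismissed, no further encounter is triggered. Under Controller S, every encounter dismisses an obstacle, so the robot never halts.

Under Controller C, let $p$ be a nearest obstacle point at encounter $k$. With conditional probability at least $1/2$, the coin gives $\ip{p-y}{e}\le0$. Then
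\[
|y+se-p|\ge\sqrt{s^2+h_k^2/4}\ge\nu s+h_k/A,
\]
so an obstacle is dismissed. A halt requires fewer than $N$ such outcomes in $n$ tosses. By Markov's inequality for $2^{-S}$, where $S$ is binomial with parameters $(n,1/2)$, its probability is at most $2^N(3/4)^n\le\beta$.

The final approach starts within $2(A+2b)h_1\le h_0/8$ of $T$, so it is safe by Assumption~\ref{a2}. Finally, $t_f-|T-r_0|\le2Ah_1+h_0/8+\mu\le h_0$.
\end{proof}

\subsection{Exponential room is necessary}
\begin{proof}[Proof of Theorem \ref{t.det}(b)]
Put $m=\lfloor wN/7\rfloor$; the case $m=0$ is trivial. Consider nested square grids with meshes $a_k=\sqrt2R\,2^{-k}$ and a common vertex $r_0$. We first build an auxiliary infinite scene. Initially, $4^m$ point obstacles are at the center of every cell of mesh $a_0$. In stage $k=0,\dots,m-1$, the group at the center of each cell of mesh $a_k$ splits into four equal groups. These move at speed $w$ to the centers of the four subcells. The stage lasts $a_{k+1}/(\sqrt2w)$. The reading is $R$ at the start and at most $2^{-m}R<\ds$ at the end.

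Run the controller in this scene. During stage $k$, the scene is symmetric about every line of the grid of mesh $a_{k+1}$. So the reading is furnished by the group of the subcell that contains the robot. The path of the robot in this stage splits into at most $1+1/(\sqrt2w)$ pieces shorter than $a_{k+1}$. Each piece meets at most four closed subcells, so at most $7/w$ subcells are visited.

For every stage and every subcell visited in it, keep one obstacle of the corresponding group, with its entire trajectory. Delete all other obstacles. At most $7m/w\le N$ remain, and the readings along the path are unchanged. So the controller produces the same path and violates the safety margin.

All this takes time at most $R/w$, after which the obstacles stop. They stay within $R/w+2R$ of $r_0$, so the scene is admissible if the target is far.
\end{proof}

\subsection{A speed advantage is not enough}
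Let $\epsilon=1-w\le1/100$ and $\vec v=\dot r$, so $|\vec v|\le1$. We generate the reading by \emph{triples}. A triple consists of three fictitious points $r+fm_j$, $|m_j|=1$, at a common distance $f$ from the robot. Only afterwards do we decide which of the three is a real obstacle.

\begin{lemma}\label{l.triple}
Let the motion of the robot be given. As long as $f>0$ and $|m_j-m_l|<2w$ for all $j,l$, a triple can move so that its points have speeds at most $w$ and $f|\dot m_j|\le(2\epsilon+2|\dot f|)^{1/2}$. It can do so in either of two modes:

\emph{holding}, where $|\dot f|\le\epsilon$;

\emph{closing}, where $-0.1\le\dot f\le\epsilon$, and $\dot f=-0.1$ unless $\ip{-\vec v}{m_j}>w-0.1$ for some $j$.
\end{lemma}

\begin{proof}
Write $\vec v=a_jm_j+b_jm_j^\perp$. The interval $[-w-\min a_j,\ w-\max a_j]$ is nonempty. Its left end is at most $\epsilon$ and its right end is at least $-\epsilon$. Let $\dot f$ be its point nearest to $0$ (holding) or to $-0.1$ (closing). This gives the stated properties of $\dot f$.

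Put $s_j=(w^2-(a_j+\dot f)^2)^{1/2}$, and let $\beta_j$ be the point of $[-s_j,s_j]$ nearest to $b_j$. Set $f\dot m_j=(\beta_j-b_j)m_j^\perp$. The right-hand sides are continuous in the state and measurable in time, so a Carath\'eodory solution exists. The $j$th point has velocity $(a_j+\dot f)m_j+\beta_jm_j^\perp$, of norm at most $w$. If $\beta_j\ne b_j$, then
\[
|\beta_j-b_j|^2\le b_j^2-s_j^2\le1-w^2+\dot f(2a_j+\dot f)\le2\epsilon+2|\dot f|.\qedhere
\]
\end{proof}

The next lemma will bring an obstacle unnoticed to a new position.

\begin{lemma}\label{l.transfer}
There is an absolute $\kappa>0$ with the following property. For any motion of the robot on a time interval $H$, there is a unit vector $e$ such that, whenever
\[
\angle(a,e)\le65^\circ,\qquad 0<100|b|\le|a|\le\kappa|H|,
\]
there is a measurable $g:H\to\mathbb R^2$ with $|\vec v+g|\le1$ for which the curve $q(t)=a+w\int^t g$ goes from $a$ to $b$ and satisfies $|q|\ge|b|\cos0.01$.
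\end{lemma}

\begin{proof}
Put $\delta=0.01$. Divide the plane into $629$ sectors of angle at most $\delta$. On a set $E\subset H$ of measure at least $|H|/629$, the vector $\vec v$ lies in one of them. Let $e$ be its bisector. Call a unit vector $n$ \emph{allowed} if $\ip ne\le-\sin\delta$. With $s=\sin(\delta/2)$, an allowed $n$ satisfies on $E$
\[
|\vec v+sn|^2\le|\vec v|^2-2s^2|\vec v|+s^2\le1 .
\]
Taking $g=sn$ on suitable parts of $E$ and $g=0$ elsewhere, we can trace any polygonal line with allowed directions and length at most $ws|H|/629$. Let $\kappa=s/2516$. It remains to find such a line of length at most $2|a|$.

Choose an allowed $n$ within the angle $\delta$ of a direction perpendicular to $b$. The straight line through $b$ parallel to $n$ is at least $|b|\cos\delta$ away from the origin. Put $y=b-20|b|n$ and consider the polygonal line $a,y,b$. Its length is at most $1.41|a|$. Its first side is allowed, because $\ip{y-a}{e}\le-0.2|a|$ and $|y-a|\le1.21|a|$. Since $|y|\ge19|b|$ and $\ip ye\ge-|b|$, we have $\angle(y,e)\le94^\circ$ and $\angle(a,y)\le159^\circ$. So every point of the first side has norm at least $19|b|\cos79.5^\circ>|b|$.
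\end{proof}

\begin{proof}[Proof of Theorem \ref{t.no}]
Put $\eta=1/2000$ and $f_k=(1-\eta)^kR$ for $k\in\mathbb Z$. Fix an integer $K$ with $(1-\eta)^{K-2}\le1/200$. Stage $k=0,1,\dots$ consists of a time interval $H_k$ of length $2f_{k-K}/\kappa$, followed by an interval $I_k$ of length $f_k/20$. The stages have a finite total duration $t_*=O(R)$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $k$, $R$, and the controller.

\emph{The readings.} Team $k\ge0$ consists of two triples and is on duty during $I_k\cup H_{k+1}\cup I_{k+1}$. Both start with radius $f_{k-1}$. Their initial directions are $0^\circ,120^\circ,240^\circ$ and $60^\circ,180^\circ,300^\circ$. Each triple closes until its radius is $f_{k+1}$ or $I_k$ ends, and holds afterwards. Team $-1$ is on duty in stage $0$. It has the same initial directions and holds from the radius $f_0$. We feed the controller with the least radius of the triples on duty. Proceeding from one decision time to the next, we obtain the readings and the path of the robot on $[0,t_*)$.

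By Lemma~\ref{l.triple}, closing turns a direction by at most $\sqrt{0.22}\,f_k/(20f_{k+1})$ radians, which is less than $1.5^\circ$. Holding changes the directions by $o(1)$ and the radii by $o(1)f_k$. So every direction stays within $2^\circ$ of its initial value, and the lemma remains applicable.

Directions from the two triples of a team are thus at least $56^\circ$ apart. Since $w-0.1\ge0.89>\cos28^\circ$, one of two closing triples always has $\dot f=-0.1$. If neither reached $f_{k+1}$ during $I_k$, the sum of their radii would drop by at least $0.09f_k/20>2(f_{k-1}-f_{k+1})$, which is absurd. Consequently:
\begin{itemize}
\item[(i)] in stage $k$, the reading is at most $(1+o(1))f_k$;
\item[(ii)] team $k$ ends its duty with radii between $(1-o(1))f_{k+1}$ and $(1+o(1))f_{k-1}$.
\end{itemize}

\emph{The obstacles.} The path of the robot is now fixed. Let $e_k$ be the vector that Lemma~\ref{l.transfer} provides for $H_k$. In each triple of team $k$, select a point whose initial direction is within $60^\circ$ of $e_{k+K}$. A real obstacle follows this point during the duty. We show that it can then pass unnoticed to the corresponding triple of team $k+K$.

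From the end of the duty to the start of $H_{k+K}$, give it the velocity $w\vec v$. Its position relative to the robot changes by $o(1)f_{k+K}$. By (ii), its distance to the robot is at least $(1-o(1))f_{k+1}$. By (i), the reading is at most $(1+o(1))f_{k+2}$ in this period, which is smaller. At the start of $H_{k+K}$, the relative position $a$ satisfies
\[
\angle(a,e_{k+K})\le65^\circ,\qquad(1-o(1))f_{k+1}\le|a|\le2f_k=\kappa|H_{k+K}| .
\]
Let $b_0$ be the initial relative position of the point selected in the next triple, so $|b_0|=f_{k+K-1}$. Put $b=b_0+\epsilon\int_{H_{k+K}}\vec v\,dt$. Then $100|b|\le|a|$ by the choice of $K$. Apply Lemma~\ref{l.transfer} and give the obstacle the velocity $w(\vec v+g)$. Its relative position is $q(t)-\epsilon\int^t\vec v$, which ends exactly at $b_0$. Its distance to the robot is at least $(\cos0.01-o(1))f_{k+K-1}$. This exceeds the reading by (i), because $\cos0.01>1-\eta$.

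For $0\le k\le K-2$, the two obstacles of team $k$ start at $r_0+f_{k-K}e_k$ and reach their first duty in the same way. So $N_0=2K$ obstacles serve all teams. Fix $\epsilon$ small enough for the above estimates, and put $w_0=1-\epsilon$.

The real obstacles have speeds at most $w_0$ and produce exactly the readings fed to the controller. So the robot follows the constructed path, and $d(t_*)=0$ by (i). Stop the obstacles at $t_*$. They stay within $O(R)$ of $r_0$, so the scene is admissible for a far target and every $w\ge w_0$.
\end{proof}

\subsection{Controller Z}
We first study one level. Write $\delta=\delta_k$, $s=s_k$, and $\ell_j=2^j\delta$. The abscissa $\xi$ plays the role of time. The \emph{past} at $\xi$ comprises the legs of all levels that start before $\xi$, and the random variables of the scene.

\begin{lemma}\label{l.legs}
There is an absolute $m_0\ge4$ such that the following holds for $m\ge m_0$. Let $\xi_0$ be a stopping time. Let $(X,Y)(\xi)$, $\xi\ge\xi_0$, be a Lipschitz curve determined by the past, with
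\[
|(X',Y')+(1,s)|\le0.44,\qquad X(\xi_0)\ge4^m\delta/32 .
\]
Call a point $\xi$ with $0\le X\le\delta$ and $|Y|\le2\delta$ a \emph{hit}. Given the past at $\xi_0$, the probability that a hit occurs is at most $m^{-1/65}$.
\end{lemma}

\begin{proof}
We have $0.56\le-X'\le1.44$. For $\sigma=\pm1$, put $G_\sigma=X+2\sigma Y$. Since $0.44\sqrt5<0.99$,
\begin{equation}\label{G}
G_\sigma'\le-0.01-2\sigma s,\qquad\text{and}\qquad G_\sigma'\ge0.01\ \text{ where } s=-\sigma .
\end{equation}
Let $\zeta\ge\xi_0$ be the first point where some $G_\sigma\le0$. It occurs no later than the zero of $X$. Put $x=X(\zeta)$ and $j_0=\lceil\sqrt m\rceil$. We show that a hit is unlikely if $x\ge\ell_{j_0}$, and that $x<\ell_{j_0}$ is unlikely. Throughout, $m$ is large.

\emph{Step 1.} Condition on the past at $\zeta$, and let $x\ge\ell_{j_0}$ and $G_\sigma(\zeta)\le0$. A hit can occur only at a point $\zeta+\lambda$ with $x/2\le\lambda\le2x$, and $G_\sigma\ge-4\delta$ there. By \eqref{G}, this requires
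\[
-\sigma\int_\zeta^{\zeta+\lambda}s\,d\xi\ge0.002x .
\]
Of the legs that start before $\zeta$, only the one in force just before $\zeta$ can be in force later. If $\zeta>\xi_0$, its sign is not $-\sigma$, since otherwise $G_\sigma$ would be increasing as it reaches zero from above. Its contribution is then nonpositive. If $\zeta=\xi_0$, it contributes at most $\ell_m\le0.001x$. So the legs that start in $[\zeta,\zeta+2x]$ must contribute at least $0.001x$.

Each of these legs is in force on an interval, possibly empty, that does not depend on the signs. The expected number of them with rank $j$ is at most $3x/(j\ell_j)$. Apply Kolmogorov's maximal inequality to the signs and average over the positions. The probability of a hit is at most
\[
\frac{10^6}{x^2}\sum_{j=1}^m\frac{3x}{j\ell_j}\min\{\ell_j,2x\}^2
\le C\sum_{j=1}^m\frac1j\min\Big\{\frac{\ell_j}x,\frac x{\ell_j}\Big\}\le\frac{C'}{\sqrt m}.
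\]
Indeed, in the second sum the terms with $j\ge j_0/2$ total at most $8/j_0$, and the others at most $2^{1-j_0/2}$.

\emph{Step 2.} For $j_0+13\le j\le m$, let $W_j$ be the half-open interval of length $\ell_j/32$ that starts where $X=\ell_j/8$. On it $X>\ell_j/16$, so $W_m,W_{m-1},\dots$ are disjoint and follow in this order. Given the past at its start, the probability that no leg of rank $j$ starts in $W_j$ is at most $e^{-1/(32j)}$. The probability that this happens for all these $j$ is at most $Cm^{-1/64}$.

Otherwise, let the first such leg start at $\alpha\in W_j$. Then $X$ vanishes before $\alpha+\ell_j/4$. The leg in force at $\alpha$ ends no earlier than $\alpha+\ell_j$. So on $(\alpha,\alpha+\ell_j/4]$, it can be superseded only by a new leg of rank at least $j$. The probability of that is at most $\sum_{i\ge j}\ell_j/(4i\ell_i)\le1/\sqrt m$.

If the leg is not superseded, then $s\equiv-\sigma$ for some $\sigma$ until $X$ vanishes. If $\zeta\le\alpha$, then $x\ge\ell_j/16$. If $\zeta>\alpha$, then by \eqref{G},
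\[
2x=G_1(\zeta)+G_{-1}(\zeta)\ge0.01(\zeta-\alpha),\qquad x\ge\ell_j/16-1.44(\zeta-\alpha).
\]
In both cases, $x\ge\ell_j/4624\ge\ell_{j_0}$.

Altogether, a hit has probability at most $Cm^{-1/64}$ with an absolute $C$. This is at most $m^{-1/65}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.rand}(b)]
Let $R\ge20NH_1$. Since $\ln(20NH_1/\Lambda)\le C(n+1)\ln N$, this follows from the hypothesis.

After the initial turn, the robot rotates by at most $\pi/2$ per grid point. So an advance $\lambda$ in abscissa takes time at most $1.43\lambda+2L$. Points of one obstacle at the two moments are then at most $0.43\lambda+\Lambda$ apart. For each obstacle, pick one of its points at every arrival of the robot at a grid point, and assign it to the next grid point. Interpolate linearly, keeping the result constant on $[0,\delta_*]$. We call this curve the \emph{shadow} of the obstacle. As a function of $\xi$, it is determined by the past and has speed at most $0.44$. The obstacle stays within $\delta_*$ of it.

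Let $(X,Y)$ be the position of a shadow relative to the robot. Then $0.56\le-X'\le1.44$ and $|Y'|\le3|X'|$. A reading $d\le H_k$ requires $|X|\le2H_k$ for some shadow. Hence
\begin{equation}\label{active}
\text{the steps that start with $d\le H_k$ advance the abscissa by at most $9NH_k$ in total.}
\end{equation}
In particular, the final approach starts within $9NH_1\le R/2$ of $T$ and is safe. So is the initial turn.

Fix an obstacle. If it violates the safety margin, then $|X|,|Y|\le2\delta_*$ at that moment, and $|Y|\le3X+8\delta_*$ at all earlier moments. Since $R\ge20H_1$, this is possible only if $X(0)>H_1$, which we now assume. Let $\xi_k$ be the first grid point with $X\le H_k/16$; then $X(\xi_k)\ge H_k/32$. Let $E_k$ be the event that $\xi_k$ is reached before the final approach and $|Y(\xi_k)|\le H_k/4$. A violation implies all of $E_1,\dots,E_{n+1}$.

Suppose that $E_k$ holds, $k\le n$. Between $\xi_k$ and $\xi_{k+1}$ we have $|X|+|Y|\le H_k/2$, so $d\le H_k$. Thus the robot uses the slope $s_k$, except in steps that start with $d\le H_{k+1}$. Let $\tilde Y$ be the ordinate of the same shadow relative to a fictitious robot that uses $s_k$ all the way from $\xi_k$. By \eqref{active},
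\[
|Y-\tilde Y|\le18NH_{k+1}=\delta_k\qquad\text{on }[\xi_k,\xi_{k+1}].
\]
So $E_{k+1}$ implies a hit for $(X,\tilde Y)$. Apply Lemma~\ref{l.legs}, with the shadow at rest beyond the abscissa of $T$. Given the past at $\xi_k$, the event $E_{k+1}$ has probability at most $m^{-1/65}$. Multiplying over $k$ and summing over the obstacles, we bound the failure probability by $Nm^{-n/65}\le\beta$.
\end{proof}

\subsection{The lower bound for randomized controllers}
Here the obstacles first blind the robot with a fine grid. Under its cover, they extrapolate the path of the robot and gather where it will be.

Put $\gamma=w/6$. A \emph{net of scale $h$ and weight $n$} is a configuration with a pile of at least $n$ coincident obstacles at each node of a square grid of mesh $\gamma h$ that lies within $6h$ of the robot. In such a configuration, $d\le\gamma h/\sqrt2$.

\begin{lemma}\label{l.round}
For every large integer $k$ there is $U\le k^C$ with the following property. Start from a net of scale $h$ and weight $Un+256^k+1$. Against any controller, and with probability at least $1-2^{1-k}$, reactive obstacles can form a net of scale $2^{-k}h$ and weight $n$ within time $4h$.
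\end{lemma}

\begin{proof}
Rescale so that $h=1$, with the robot at the origin at time $0$. Put $\tau_j=2^{-j}$. Obstacles that are not mentioned stay at rest, and every original pile retains at least one.

\emph{The strategy.} During $[0,1]$, each pile sends $256^k$ obstacles to the nodes of the $16^k$ times finer grid in the square of side $\gamma$ centered at it. Since $|r|\le4$, we then have $d\le16^{-k}$ on $[1,4]$.

Choose independently $t_1,\dots,t_k$ uniform in $[3,4]$, and a shift $s$ uniform in the disc of radius $\tau_k$ about the origin. Let $F\ni0$ be a finite subset of the disc of radius $4$ that comes within $\gamma$ of every point of this disc. Put $B=\lceil88/\gamma^2\rceil$. A \emph{guess} consists of an index $i\le k$ and points $c_{-1},z_0,\dots,z_k\in F$, with at most $B$ of the $z_j$ nonzero.

Each guess defines a moving center $c(t)$. It rests at $c_{-1}$ until $t_i-1$. During $[t_i-\tau_j,t_i-\tau_{j+1}]$, $j=0,\dots,k$, it heads at speed $w$ for the already known point
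\[
c_j=2r(t_i-\tau_j)-r(t_i-2\tau_j)+\tau_jz_j ,
\]
stopping on arrival. Afterwards it rests. For $t\ge2$, the guess carries piles of $n$ obstacles at the points
\[
c(t)+s+g,\qquad g\in\gamma\tau_k\mathbb Z^2,\quad|g|\le8\tau_k .
\]
The number $U$ of such piles over all guesses is at most $(Ck)^{B+1}$, as required.

During $[1,2]$, each of these piles travels to its place at constant velocity from an original node. We take a corner of the grid cell containing $c_{-1}$ that is at least $\gamma/2$ away from $r(1)$. The distance to travel is at most $\sqrt2\gamma+9\tau_k\le w$. The procedure ends at the first $t_i$ at which some center is within $\tau_k$ of the robot. Its piles then form a net of scale $\tau_k$ and weight $n$.

\emph{The piles are not noticed.} Fix the seed and the earlier history. Let $r^\circ$ be the path of the robot on $[0,4]$ when the $U$ piles are never dispatched. It does not depend on $s$ or the $t_i$. Compute the motions of the piles on $[1,4]$ from $r^\circ$. If none of them comes within $16^{-k}$ of $r^\circ(t)$, they do not affect the readings, and the true path is $r^\circ$ until the procedure ends.

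The position of a pile has the form $b(t)+\lambda(t)s$, where $\lambda=\min\{t-1,1\}$, and $b$ is bounded, $1$-Lipschitz, and independent of $s$. For $t\le1+\gamma/8$, the pile is at least $\gamma/4$ away from the robot. A later approach requires $s$ to lie within $8\cdot16^{-k}/\gamma$ of the curve $(r^\circ-b)/\lambda$, $1+\gamma/8\le t\le4$. This curve has length at most $C$, so the probability is at most $C16^{-k}/\tau_k^2=C4^{-k}$. For all piles together it is at most $CU4^{-k}\le2^{-k}$.

\emph{Some guess is right.} Put
\[
E_j(t)=\tau_j^{-1}\big|r^\circ(t)-2r^\circ(t-\tau_j)+r^\circ(t-2\tau_j)\big|\le2 .
\]
Extend $\dot r^\circ$ by zero outside $[0,4]$. Then $E_j$ is the norm of its convolution with a kernel whose Fourier transform has modulus
\[
\frac{|1-e^{-\mathrm i\tau_j\omega}|^2}{\tau_j|\omega|}\le\min\Big\{\tau_j|\omega|,\frac4{\tau_j|\omega|}\Big\}.
\]
The squares of these bounds sum over $j$ to at most $32/3$. By Plancherel's theorem,
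\begin{equation}\label{square}
\int_3^4\sum_jE_j(t)^2\,dt\le44 .
\end{equation}
So for at least half of the $t\in[3,4]$, at most $B$ indices have $E_j(t)>\gamma$. With probability at least $1-2^{-k}$, some $t_i$ has this property. For that $i$, there is a guess with
\[
|c_{-1}-r^\circ(t_i)|\le\gamma,\qquad|c_j-r^\circ(t_i)|\le\gamma\tau_j\quad(0\le j\le k).
\]
Then $|c_j-c_{j-1}|\le3\gamma\tau_j=w(\tau_j-\tau_{j+1})$, so the center reaches every $c_j$ in time. At $t_i$, it is within $\tau_k$ of the robot.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.rand}(c)]
Start with a net of scale $h=\sqrt2R/\gamma$, with the robot at the center of a cell. Then $d(0)=R$. Apply Lemma~\ref{l.round} $q=\lfloor k/\ln k\rfloor$ times with fresh random choices, ending with weight $1$. All obstacles stop after the last round, or after a round that fails. Since $q\ln U\le Ck$, this needs at most $e^{C_1k}$ obstacles, where $C_1$ depends only on $w$. Take $k=\lfloor C_1^{-1}\ln N\rfloor$.

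With probability at least $1-q2^{1-k}\ge2/3$, the reading falls to at most
\[
2^{-kq}R\le R\exp\Big(-c\,\frac{\ln^2N}{\ln\ln N}\Big)<\ds .
\]
The rounds take time at most $8h$, and the obstacles stay within $14h$ of $r_0$. If the target is far, the scene is admissible and the violation occurs before the robot can arrive.
\end{proof}

\end{document}
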